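# An Approximation Scheme for Integrated Periodic Timetabling and Passenger Routing on Geometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient polynomial-time approximation scheme for integrated periodic timetabling and passenger routing (TimPass) on geometric instances. In these instances, the stations lie in a metric space of bounded doubling dimension, such as the plane. The period time, the detours, the size of the stations and the extent of the origin zones are bounded, and hard constraints either have bounded range or form lines with enough flexibility. Demands are arbitrary, and passengers may use any path. The algorithm is deterministic and comes within a factor of $1+\varepsilon$ of the minimum total travel time in time $2^{\operatorname{poly}(1/\varepsilon)}|I|^{O(1)}$. We also settle the complexity of TimPass on a single polytrope, which was left open by Löbel and Lindner: for every even period time $T\ge6$, the best polynomial-time approximation ratio on geometric instances is $\Theta(T)$, unless P = NP. Finally, we show that, unless P = NP, neither the dimension bound nor the condition on hard constraints can be dropped.

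**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Periodic Timetabling, Passenger Routing, Approximation Schemes, Doubling Metrics, Polytropes

## 1 Introduction

A timetable determines which routes are attractive, and the routes determine which connections the timetable should protect. The problem of *Integrated Periodic Timetabling and Passenger Routing* (TimPass) [5, 14] captures this dependence. It extends the *Periodic Event Scheduling Problem* (PESP) [17] by sending every passenger along a path that is shortest for the chosen timetable. The basic algorithmic question is whether a provably near-optimal timetable can be found efficiently.

The known results are discouraging. Fixing the routes in advance can be arbitrarily bad [5], and routing by lower bounds can lose a factor of $T-1$ [14]. Even with fixed routes, the problem is NP-hard at a single large station [13]. Bounded treewidth makes PESP tractable for fixed $T$ [10], but that algorithm needs an objective that is a sum over activities. In TimPass, the travel time of one passenger may depend on the whole timetable, and exponentially many paths may be relevant [12].

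Löbel and Lindner [11] study TimPass through the geometry of its solution space, asking when passengers need to be rerouted. They obtain a local search over *polytropes*, the convex pieces of that space. They solve the problem on a polytrope for one origin-destination (OD) pair and leave the case of all OD pairs open.

Our main contribution is an approximation scheme that uses the geometry of the transport network instead (Theorem 4). It applies to networks of bounded doubling dimension under the boundedness and locality conditions of Definition 2. The OD matrix is arbitrary, and there is no limit on the number of paths or transfers. To our knowledge, this is the first approximation scheme for TimPass on a strongly NP-hard class of instances. Headways that couple lines across the whole network lie outside this class, but they can be included if an $\varepsilon$-fraction of them may be violated (Corollary 18).

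The proof turns on the question of when to reroute. We recursively partition the network, and each region promises its parent certain travel times. To keep the number of promises small, passengers on similar routes must be bundled. Bundling on each of the $\Theta(\log n)$ distance scales accumulates too much error, while never bundling leaves too many routes. We reroute according to the binary expansion of the scale. A journey is then rerouted $O(\log\log n)$ times, and each region needs only $(\log\log n)^{O(1)}$ promises.

Several ingredients come from earlier work. We use shifting [2], randomized hierarchical decompositions [1, 18], and the separate treatment of badly cut demands [6]. The idea of restricting the radii of a decomposition to good ones, and letting the dynamic program guess them, is due to Bartal, Gottlieb, and Krauthgamer [3]. Our rerouting schedule adapts the logarithmic method [4], as used for coresets [8], from batches of a data stream to distance scales.

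We then answer the question of [11]. On a polytrope, TimPass becomes an aperiodic problem, and Schmidt and Schöbel [15, 16] established the hardness of aperiodic timetabling with routing on general networks. We show that the approximation threshold on a polytrope is $\Theta(T)$ already for geometric instances on a square grid (Theorem 19). On these instances, a single polytrope is therefore harder to approximate than the union of all polytropes.

Section 2 introduces the model and states the main theorem. We decompose the network in Section 3, give the algorithm in Section 4, and analyze it in Section 5. Section 6 contains the hardness results, and Section 7 concludes.

## 2 Problem Modeling

### 2.1 The TimPass Problem

We use the model of [11] with integer time data. An *extended event-activity network* $G=(V,A)$ has $n$ departure and arrival *events*, together with *source* and *target cells*. *Driving* activities lead from departures to arrivals, and *dwelling* and *transfer* activities from arrivals to departures. *Access* activities lead from source cells to departures and from arrivals to target cells. Passenger paths use only these four types. The remaining activities $A_{\rm other}$ model constraints such as turnarounds and headways.

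▶ **Definition 1** (TimPass). *An instance $I$ consists of $G$, a period time $T\ge2$, a transfer penalty $\rho\ge0$, bounds $0\le\ell\le u\le\ell+T-1$, and a nonempty set of OD pairs $(s,t)$ with demands $d_{st}>0$. A* timetable *$\pi$ assigns a time in $\{0,\dots,T-1\}$ to each event. It gives each non-access activity $a=(i,j)$ the* tension
$$x_a=\ell_a+\big((\pi_j-\pi_i-\ell_a)\bmod T\big),$$
*and it is* feasible *if $x\le u$. The cost $c^\pi_a$ is $\ell_a$ for access activities, $x_a+\rho$ for transfers, and $x_a$ otherwise. Let $\tau^\pi_{st}$ be the least cost of a passenger path from $s$ to $t$. The task is to minimize the* total travel time *$\sum d_{st}\tau^\pi_{st}$ over all feasible $\pi$.*

We assume that a feasible timetable exists and that all OD pairs are connected, and we write OPT for the optimum. Real event times give the same optimum, because fixing the paths and the multiples of $T$ leaves a totally unimodular linear program.

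We write $\bar c$ for the costs obtained from $x=u$, and $\bar\tau_{st}$ for the resulting travel times. The *span* of $a$ is $u_a-\ell_a$. An activity of span $T-1$ is *free*: every timetable satisfies it. The *constraint components* are the components of the undirected graph formed by the events and the non-free activities between them.

### 2.2 Geometric Instances

Every event is located at a *station*, and every station has an arrival and a departure. Driving activities join different stations, while dwelling and transfer activities stay within one. The input includes a metric $\delta$ on the set $\mathcal S$ of stations, with $\delta(p,q)\ge1$ for $p\ne q$. We write $B(p,r)$ for a closed ball.

▶ **Definition 2** (Geometric Instance). *Let $k\ge1$ and $\alpha\ge T$ be integers. An instance is* $(k,\alpha)$-geometric *if the following hold.*

- **(G1)** *Every ball can be covered by $2^k$ balls of half its radius.*
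- **(G2)** *Every driving activity $a$ from $p$ to $q$ has $\ell_a\ge\delta(p,q)$. For all stations $p,q$, each arrival at $p$ is joined to each departure at $q$ by a passenger path of $\bar c$-cost at most $\alpha\max\{1,\delta(p,q)\}$.*
- **(G3)** *Every station has at most $\alpha$ events. The stations adjacent to any one source cell have pairwise distance at most $\alpha$.*
- **(G4)** *Every constraint component is* local *or* flexible. *It is local if its stations have pairwise distance at most $\alpha$. It is flexible if it is a path or a cycle in which every subpath containing two events at distance more than $\alpha$ has total span at least $T-1$.*

▶ **Example 3.** Consider stations in the Euclidean plane, with $\delta$ the straight-line time at top speed. Then (G1) holds with a constant $k$. Condition (G2) says that passengers can change between all services at a station and that detours are bounded. Suppose that transfers are free, as is customary. Then (G4) admits a line of any length, including its turnarounds, if its driving and dwelling supplements grow in proportion to distance. It also admits any group of lines confined to a bounded area, with arbitrary constraints among them.

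▶ **Theorem 4.** *Given a $(k,\alpha)$-geometric instance $I$ and $\varepsilon\in(0,1]$, a feasible timetable of total travel time at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed deterministically in time*
$$2^{(2^k\alpha/\varepsilon)^{O(k)}}\cdot|I|^{O(1)}.$$
*All constants hidden by the $O$-notation are absolute.*

## 3 Decomposing the Network

Throughout Sections 3 to 5, we fix a $(k,\alpha)$-geometric instance.

### 3.1 Gluing Local Timetables

A *local timetable* on $Q\subseteq\mathcal S$ assigns times to the events at $Q$ and satisfies all activities between them. The *core* of $Q$ is $Q^\circ=\{p\mid B(p,\alpha)\subseteq Q\}$. The next lemma is our only use of (G4).

▶ **Lemma 5.** *Given a partition of $\mathcal S$ and a local timetable $\sigma_Q$ on each part $Q$, a feasible timetable that agrees with every $\sigma_Q$ on $Q^\circ$ can be found in time $2^{\alpha^{O(k)}}|I|^{O(1)}$.*

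**Proof.** Call an event *pinned* if its station lies in a core. We treat each constraint component separately. If it has no pinned event, we take any feasible timetable for it. This can be found by enumeration for a local component, which has $\alpha^{O(k)}$ events, and by dynamic programming for a flexible one. A local component with an event in $Q^\circ$ lies in $Q$, so we use $\sigma_Q$.

Cut each remaining flexible component at its pinned events. A segment with an unpinned end can be run at its lower bounds. Otherwise both ends are pinned, say one of them in $Q^\circ$. If the segment stays in $Q$, we use $\sigma_Q$. If it leaves $Q$, its total span is at least $T-1$. The signed sum of its tensions then attains every residue modulo $T$, so we can match the times at both ends. ◀

### 3.2 Promises

Let $G^+$ arise from $G$ by deleting $A_{\rm other}$ and adding a vertex for each station $p$. This vertex has an incoming arc of cost $0$ from every arrival at $p$, and an outgoing arc of cost $\alpha$ to every departure at $p$. By (G2), distances between cells do not change under any activity costs $c\le\bar c$.

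We write $\operatorname{dist}_\pi$ and $\overline{\operatorname{dist}}$ for distances in $G^+$ under $c^\pi$ and $\bar c$. Condition (G2) gives
$$\overline{\operatorname{dist}}(p,q)\le2\alpha\,\delta(p,q)\qquad\text{for all }p,q\in\mathcal S.\tag{1}$$
A simple path between cells with $m$ drives costs at least $m$ and has $2m-1\le n$ non-access activities. Hence every feasible $\pi$ satisfies
$$\bar\tau_{st}\le2T\tau^\pi_{st}\qquad\text{and}\qquad\bar\tau_{st}\le\tau^\pi_{st}+n\alpha.\tag{2}$$

▶ **Definition 6** (Promise). *A* promise *is a triple $(p,q,\lambda)$ with $p,q\in\mathcal S$ and $\lambda\ge0$. A distance function* keeps *it if the distance from $p$ to $q$ is at most $\lambda$. We use two further distance functions on $G^+$:*

- *For a set $\Pi$ of promises, $\operatorname{dist}_\Pi$ uses the costs $\bar c$ and an extra arc $(p,q)$ of cost $\lambda$ for each $(p,q,\lambda)\in\Pi$.*
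- *For a local timetable $\sigma$ on $Q$, $\operatorname{dist}_\sigma$ uses the costs given by $\sigma$ on activities between events at $Q^\circ$, and $\bar c$ on all other activities.*

Both satisfy the triangle inequality and are at most $\overline{\operatorname{dist}}$. If $\pi$ is feasible and $\operatorname{dist}_\pi$ keeps $\Pi$, then $\operatorname{dist}_\pi\le\operatorname{dist}_\Pi$.

### 3.3 Scales and Regions

Logarithms are binary. Set
$$h=\lceil\log(2n/\varepsilon)\rceil,\qquad L=h+\lceil\log n\rceil,\qquad\beta=\lfloor\log L\rfloor+1.$$
Let $\theta$ be the largest power of two with $\theta\le\varepsilon/(\beta(2^k\alpha)^\kappa)$, where $\kappa$ is a sufficiently large absolute constant. Let $\gamma=\theta^2/2^\beta$, and let $r_0$ be the least power of two with $r_0\ge\alpha/\theta^2$. Each level $0\le i\le L$ has a *radius*, a *journey length*, and a *precision*:
$$r_i=2^ir_0,\qquad\Lambda_i=\theta r_i,\qquad w_i=\gamma r_i+\alpha.$$
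These choices ensure
$$\alpha\le\theta\Lambda_0,\qquad\sum_{i<L}\frac{w_i}{r_i}\le3\theta^2,\qquad\max\{2^k,\alpha,\beta,\log(1/\gamma)\}=O(1/\theta).\tag{3}$$

For powers of two $r$, we define nested *nets* $N(r)$. Put $N(r)=\mathcal S$ for $r\le1$. For $r\ge2$, let $N(r)$ be a maximal subset of $N(r/2)$ with pairwise distances at least $r$, and give each point of $N(r/2)$ a nearest point of $N(r)$ as its parent. The ancestor $[p]_r\in N(r)$ of a station $p$ is then within distance $2r$ of $p$. By (G1), a ball of radius $R\ge2r$ contains at most $(R/r)^{O(k)}$ points of $N(r)$ [7].

▶ **Definition 7** (Disks and Regions). *For every $i<L$ and $v\in N(r_i)$, choose a radius $R\in\{2r_i+m\gamma r_i\mid m=0,\dots,1/\gamma-1\}$. The* level-$i$ disk *with center $v$ is*
$$\{p\in\mathcal S\mid\delta([p]_{\gamma r_i},v)\le R\}.$$
*The* level-$L$ regions *are the components of the graph that joins stations at distance at most $r_h$. For $i<L$, we partition each level-$(i+1)$ region according to the first level-$i$ disk containing each station, in a fixed order of the centers. The nonempty parts are its* children, *the* level-$i$ regions.

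The level-$i$ disks cover $\mathcal S$, and each lies within distance $4r_i$ of its center. Hence level-$i$ regions have diameter at most $8r_i$. This also holds for $i=L$, since $nr_h\le r_L$. The children of a region depend on only $2^{O(k)}$ radii, and there are $2^{O(k)}$ of them.

▶ **Lemma 8.** *Over all choices of radii, at most $n\cdot2^{\theta^{-O(1)}}$ different sets occur as level-$i$ regions.*

**Proof.** Let $g=\log(1/\gamma)$ and pick a station $p$ of the region. The region consists of the stations in $B(p,8r_i)$ that have the same level-$L$ region as $p$ and the same first disk on each level $l\ge i$.

For $l\ge i+g$, membership of a station $q$ in a level-$l$ disk depends only on $[q]_{r_i}$. The stations of $B(p,8r_i)$ have $2^{O(k)}$ such ancestors, so one subset of these describes the effect of all those levels. On each of the at most $g$ remaining levels, only $2^{O(k)}$ disks can meet $B(p,8r_i)$, and each has $2^g$ possible radii. This gives $n\cdot2^{2^{O(k)}g^2}$ descriptions, and (3) yields the claim. ◀

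## 4 The Dynamic Program

Call an OD pair *long* if $\bar\tau_{st}>\Lambda_h$. Every other pair has a *level*, the least $i\ge0$ with $\bar\tau_{st}\le\Lambda_i$. Fix a station $o_s$ adjacent to each origin $s$, and let $\mathcal D_i(Q)$ be the set of level-$i$ pairs with $o_s\in Q$.

Let $M=\theta^{-O(k)}$ be the bound of Lemma 15 below. A set $\Pi$ is *admissible* for a level-$i$ region $Q$ if it consists of at most $M$ promises $([p]_{\gamma r_i},[q]_{\gamma r_i},\lambda)$, where $p,q\in Q$ and $\lambda\le19\alpha r_i$ is a multiple of $w_i$.

▶ **Algorithm 9** (Approximation Scheme).

Input: $(k,\alpha)$-geometric instance, accuracy $\varepsilon$

Output: feasible timetable $\pi$ and an upper bound $F$ on its total travel time

The values $F(i,Q,\Pi)$ are computed recursively and stored. An empty minimum is $\infty$.

1. For a level-0 region $Q$ and admissible $\Pi$, let
$$F(0,Q,\Pi)=\min_\sigma\sum_{(s,t)\in\mathcal D_0(Q)}d_{st}\operatorname{dist}_\sigma(s,t),$$
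where $\sigma$ ranges over the local timetables on $Q$ for which $\operatorname{dist}_\sigma$ keeps $\Pi$.
2. For $i\ge1$, enumerate the radii that determine the children $Q_1,\dots,Q_m$ of $Q$. Enumerate admissible sets $\Pi_1,\dots,\Pi_m$ for them such that $\operatorname{dist}_{\Pi'}$ keeps $\Pi$, where $\Pi'=\bigcup_b\Pi_b$. Let $F(i,Q,\Pi)$ be the least value of
$$\sum_{b=1}^mF(i-1,Q_b,\Pi_b)+\sum_{(s,t)\in\mathcal D_i(Q)}d_{st}\operatorname{dist}_{\Pi'}(s,t).$$
3. Summing over the level-$L$ regions $Q$, set $F=\sum_QF(L,Q,\emptyset)+\sum_{(s,t)\text{ long}}d_{st}\bar\tau_{st}$.
4. Trace the minimizers down to level 0. Glue their local timetables into $\pi$ by Lemma 5, and return $\pi$ and $F$.

▶ **Lemma 10.** *Algorithm 9 returns a feasible timetable of total travel time at most $F$, within the time stated in Theorem 4.*

**Proof.** Empty promise sets show that $F$ is finite. The selected level-0 regions partition $\mathcal S$, and Lemma 5 gives $\operatorname{dist}_\pi\le\operatorname{dist}_\sigma$ for each selected $\sigma$. By induction on the level, $\operatorname{dist}_\pi$ keeps all selected promises. Thus every OD pair is charged at least its true travel time, and it is charged exactly once.

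By (3), a region has at most $(\alpha/\gamma)^{O(kM)}=2^{\theta^{-O(k)}}$ admissible sets. Step 1 enumerates the times of $\alpha r_0^{O(k)}=\theta^{-O(k)}$ events. Step 2 chooses $2^{O(k)}$ radii and $2^{O(k)}$ admissible sets. With Lemma 8, the total time is $2^{\theta^{-O(k)}}|I|^{O(1)}$.

Since $ab\le a^2+b^2$, the exponent is at most $(2^k\alpha/\varepsilon)^{O(k)}+\beta^m$ for some $4\le m=O(k)$. If $\beta<m^2$, the first summand absorbs the second. Otherwise $\beta^m\le2^\beta\le2L$, which contributes only a factor $2^{2L}=(n/\varepsilon)^{O(1)}$. ◀

## 5 Bundling and Rerouting Passengers

It remains to prove $F\le(1+\varepsilon)\,\mathrm{OPT}$. Fix an optimal timetable $\pi^*$, with distances $\operatorname{dist}_*$ and travel times $\tau^*_{st}$. From it we construct a random solution of the dynamic program with small expected value. We write $a\lesssim b$ for $a\le(2^k\alpha)^{O(1)}b$, where the exponent is absolute and independent of $\kappa$.

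### 5.1 Corridors

For each ordered pair of distinct stations, fix a shortest path $P$ in $G^+$ under $c^{\pi^*}$. We call it a *route* and write $|P|$ for its cost. Its *stop* $p_0$ is its start, with time stamp $t_0=0$. For $a\ge1$, the stop $p_a$ is the station where the $a$-th drive ends, and $t_a$ is the cost accumulated up to that arrival. The last time stamp is $|P|$. The part between two consecutive stops is a *hop*. For $a\le b$,
$$\max\{b-a,\ \delta(p_a,p_b)\}\le t_b-t_a,\tag{4}$$
$$|\operatorname{dist}_*(p_a,p_b)-(t_b-t_a)|\le\alpha,\tag{5}$$
$$\overline{\operatorname{dist}}(p_a,p_b)\le t_b-t_a+2\alpha(b-a).\tag{6}$$

Inequality (4) follows from (G2). For the upper bound in (5), enter $P$ from the station vertex $p_a$ at cost $\alpha$ and follow it. For the lower bound, the part of $P$ between the two stops can be replaced by a shortest $p_a$-$p_b$ path and at most one arc of cost $\alpha$. For (6), each hop can be made by one station arc and one drive, whose span is less than $\alpha$.

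By (1) and (5), a route cannot spend much time in a small area:
$$t_b-t_a\le2\alpha\,\delta(p_a,p_b)+\alpha.\tag{7}$$

For $w\ge1$, the *$w$-blocks* of $P$ are the nonempty groups of hops whose starting time stamps lie in the same interval $[mw,(m+1)w)$, $m\in\mathbb Z$. There are at most $|P|/w+1$ blocks, their durations sum to $|P|$, and each has at most $2w$ hops. The last hop of a block may be much longer than $w$.

▶ **Definition 11** (Corridor). *For $1\le j\le h$, a* level-$j$ corridor *is a route of cost at most $2\Lambda_j$ between two points of $N(\theta\Lambda_j)$. Let $j^-$ arise from $j$ by clearing its lowest nonzero binary digit. The corridor is* tracked *on the levels $i$ with $j^-\le i<j$. Corridors of different levels count as different objects.*

▶ **Example 12.** A journey of level $13=1101_2$ is first moved onto a level-13 corridor. On level $12=1100_2$, we cut this corridor into pieces and move each piece onto a level-12 corridor. Those corridors are followed down to level $8=1000_2$, where they are rerouted for the last time.

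▶ **Lemma 13.** *At most $H=\theta^{-O(k)}$ corridors tracked on level $i$ have a stop in any given ball of radius $8r_i$.*

**Proof.** If the lowest nonzero digit of $j$ has value $2^e$, then $j^-\le i<j$ forces $j$ to be the unique multiple of $2^e$ in $(i,i+2^e]$. So at most $\beta$ levels $j$ contribute. For each of them, both ends of the corridor lie within $8r_i+2\Lambda_j\le5r_j$ of the center of the ball. There are $\theta^{-O(k)}$ such points in $N(\theta^2r_j)$. ◀

### 5.2 Choosing the Radii

A disk *splits* a set of stations if it contains some but not all of them. Consider a $w_i$-block of a corridor tracked on level $i$. A level-$i$ disk *breaks* this block if it splits the $\alpha$-neighborhood of the block's stops.

▶ **Lemma 14.** *The radii can be chosen at random such that the following hold for every $i<L$.*

1. *In every outcome, each level-$i$ disk breaks $O(\alpha H)$ blocks.*
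2. *Any fixed set of diameter at most $\Delta$ is split by some level-$i$ disk with probability at most $2^{O(k)}(\Delta+w_i)/r_i$.*

**Proof.** Fix a center $v$, and first choose its radius uniformly. On a set of diameter $\Delta$, the values $\delta([p]_{\gamma r_i},v)$ lie in an interval of length $\Delta+4\gamma r_i$. The set is therefore split with probability at most $\Delta/r_i+5\gamma$. By (4), a block of duration $D$ is broken with probability at most $(D+5w_i)/r_i$.

Only blocks with a stop in $B(v,5r_i)$ can be broken, and they belong to at most $H$ corridors. By (7), the stops of one corridor in this ball lie in a time window of length $21\alpha r_i$. At most two of the relevant blocks extend beyond the window. The others number $O(\alpha r_i/w_i)$ and have total duration at most $21\alpha r_i$. Thus $O(\alpha H)$ blocks are broken in expectation.

By Markov's inequality, at least half of the radii break at most twice the expected number. Choose uniformly among those, for every center. This gives the first claim and at most doubles the splitting probabilities. The second claim is trivial for $\Delta>r_i$. For $\Delta\le r_i$, it follows by summing over the $2^{O(k)}$ disks that can meet the set. ◀

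We use this distribution from now on. Let $Q_j(p)$ be the level-$j$ region containing $p$. For $0\le j\le h$, call $p$ *$j$-safe* if no disk of level at least $j$ splits $B(p,3\Lambda_j)$. Since $3\Lambda_j\le r_h$, this ball then lies in $Q_j(p)$. Lemma 14 and (3) give
$$\Pr[p\text{ is not }j\text{-safe}]\lesssim\sum_{j\le i<L}\frac{6\Lambda_j+w_i}{r_i}\lesssim\theta.\tag{8}$$

### 5.3 Choosing the Promises

Let $P$ be a level-$j$ corridor whose first stop is $j$-safe. For $j^-\le i<j$, delete all hops of $P$ that lie in a broken block on one of the levels $i,\dots,j-1$. The remaining maximal sequences of consecutive hops are the *level-$i$ runs* of $P$.

The $\alpha$-neighborhood of $P$ lies in one level-$j$ region by safety. The neighborhood of a surviving hop is split by no disk of level $i,\dots,j-1$, and consecutive hops share a stop. Hence every level-$i$ run lies in the core of one level-$i$ region.

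▶ **Lemma 15.** *In every outcome, each level-$i$ region $Q$ contains at most $M=\theta^{-O(k)}$ level-$i$ runs.*

**Proof.** At most $H$ corridors contribute. It therefore suffices to count the runs in $Q$ that are followed by a later run of the same corridor in $Q$. Immediately after such a run, a broken $w_l$-block begins, for some $l\ge i$. Its first stop $p$ lies in $Q$. Assign the run to this block. Different runs receive different blocks.

The last hop of the run starts before the interval of length $w_l$ that defines the block, and the later run starts after that interval. Both starting stops lie in $Q$. Thus (7) gives $w_l\le17\alpha r_i$, and so $l\le i+\log(17\alpha/\gamma)$.

Next, take a level-$l$ disk containing $p$. Either it breaks the block, or it contains the block's entire neighborhood, which then lies in $B(p,8r_l)$. In both cases, the block is broken by a disk centered within $12r_l$ of $p$. For each $l$, there are $2^{O(k)}$ centers this close to $Q$. By Lemma 14 and (3), the number of runs is at most
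$$H+2^{O(k)}\alpha H\,\big(1+\log(17\alpha/\gamma)\big)=\theta^{-O(k)}.\qquad◀$$

We now define a distance function $\operatorname{dist}_Q$ and a promise set $\Pi(Q)$ for every region, from the bottom up. On level 0, let $\operatorname{dist}_Q=\operatorname{dist}_\sigma$, where $\sigma$ is the restriction of $\pi^*$ to $Q$. On higher levels, let $\operatorname{dist}_Q=\operatorname{dist}_{\Pi'}$, where $\Pi'$ is the union of the children's promise sets.

For each level-$i$ run in $Q$, from $p$ to $q$, put $p'=[p]_{\gamma r_i}$ and $q'=[q]_{\gamma r_i}$. Add to $\Pi(Q)$ the promise $(p',q',\lambda)$, where $\lambda$ is $\operatorname{dist}_Q(p',q')$ rounded up to a multiple of $w_i$.

As $\delta(p',q')\le9r_i$, inequality (1) gives $\lambda\le19\alpha r_i$. Thus $\Pi(Q)$ is admissible, $\operatorname{dist}_Q$ keeps it, and it is empty on level $L$. Every outcome is therefore a solution considered by Algorithm 9. Induction on the level also gives $\operatorname{dist}_Q\ge\operatorname{dist}_*$.

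Let $Q'$ be the parent of $Q$. Moving between an end of the run and its ancestor costs at most $4\alpha\gamma r_i$ in either direction. Four such moves and the rounding of $\lambda$ give
$$\operatorname{dist}_{Q'}(p,q)\le\operatorname{dist}_Q(p,q)+17\alpha w_i.\tag{9}$$

### 5.4 Bounding the Loss

Define the *loss*
$$e_j(p,q)=\operatorname{dist}_{Q_j(p)}(p,q)-\operatorname{dist}_*(p,q)\ge0,$$
and let $\nu(j)\le\beta$ be the number of nonzero binary digits of $j$.

▶ **Lemma 16.** *There is a number $K\lesssim1$ such that, for $1\le j\le h$ and all stations $p,q$ with $\operatorname{dist}_*(p,q)\le\Lambda_j+\alpha$,*
$$\mathbb E\,e_j(p,q)\le3K\theta\,\big(\nu(j)\operatorname{dist}_*(p,q)+\Lambda_j\big).$$

**Proof.** Write $D=\operatorname{dist}_*(p,q)$ and $i=j^-$. We first derive a recurrence and then solve it.

*Moving onto a corridor.* Let $p'=[p]_{\theta\Lambda_j}$ and $q'=[q]_{\theta\Lambda_j}$. By (1), replacing $(p,q)$ by $(p',q')$ changes each of our distance functions by at most $8\alpha\theta\Lambda_j$. This proves the claim if $p'=q'$. Otherwise, the route $P$ from $p'$ to $q'$ satisfies
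$$|P|\le D+8\alpha\theta\Lambda_j\le2\Lambda_j,\tag{10}$$
so it is a level-$j$ corridor. We always have $e_j(p,q)\le2\alpha D\le4\alpha\Lambda_j$. By (8), the outcomes in which $p'$ is not $j$-safe contribute $\lesssim\theta\Lambda_j$ to the expectation.

*Tracking the corridor.* For $i\le l<j$, let $Z_l$ be the number of broken blocks of $P$ on levels $l,\dots,j-1$. This number is defined in every outcome. Summing the second claim of Lemma 14 over all blocks gives
$$\mathbb E\,Z_l\lesssim\sum_{l\le l'<j}\frac{|P|+w_{l'}}{r_{l'}}\lesssim\frac{\Lambda_j}{r_l}+\theta^2.\tag{11}$$

Suppose that $p'$ is $j$-safe. Let $X_l$ be the sum of $\operatorname{dist}_Q(p_a,p_b)-(t_b-t_a)$ over the level-$l$ runs of $P$, where $p_a,p_b$ are the ends of the run and $Q$ is its region. Put $X_j=\operatorname{dist}_{Q_j(p')}(p',q')-|P|$. Since $Q_j(p)=Q_j(p')$, we have
$$e_j(p,q)\le X_j+16\alpha\theta\Lambda_j.$$

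Each level-$(l+1)$ run, or $P$ itself if $l+1=j$, consists of level-$l$ runs and hops of broken $w_l$-blocks. Altogether there are at most $1+Z_l$ such runs and $2w_lZ_l$ such hops. Applying (9) to the runs and (6) to the hops yields
$$X_{l+1}\le X_l+21\alpha w_l(1+Z_l).$$
By (11) and (3), the increments are small in expectation:
$$\sum_{l=i}^{j-1}w_l(1+\mathbb E\,Z_l)\lesssim\sum_{l=i}^{j-1}\frac{w_l}{r_l}(r_l+\Lambda_j)\lesssim\theta^2r_j=\theta\Lambda_j.\tag{12}$$

*Ending on level 0.* If $i=0$, every run lies in a core, where the costs are those of $\pi^*$. Entering a run from its first station vertex costs $\alpha$. Hence $X_0\le\alpha(1+Z_0)\le w_0(1+Z_0)$, which is covered by (12).

*Rerouting.* If $i\ge1$, call the $\Lambda_i$-blocks of $P$ *pieces*. They do not depend on the radii. Their number $m$ is at most $|P|/\Lambda_i+1\le3\Lambda_j/\Lambda_i$, so $\alpha m\le3\theta\Lambda_j$ by (3).

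A piece from $p_a$ to $p_b$ has $t_{b-1}-t_a<\Lambda_i$. By (5), the pair $(p_a,p_{b-1})$ satisfies the hypothesis of the lemma on level $i$. If the piece lies within a level-$i$ run with region $Q$, then $Q=Q_i(p_a)$. Using (5) for this pair and (6) for the last hop gives
$$\operatorname{dist}_Q(p_a,p_b)\le t_b-t_a+3\alpha+e_i(p_a,p_{b-1}).$$

A piece that shares a hop with a run without lying in it contains a boundary between that run and a broken block. There are at most $2Z_i$ such pieces, each with at most $2\Lambda_i$ hops. We apply (6) to their hops. Since losses are nonnegative, we may sum over all pieces and obtain
$$X_i\le8\alpha\Lambda_iZ_i+3\alpha m+\sum_{\text{pieces}}e_i(p_a,p_{b-1}).$$
Moreover, $\Lambda_i\,\mathbb E\,Z_i\lesssim\theta\Lambda_j$ by (11).

*Solving the recurrence.* All terms in the resulting upper bound on $e_j(p,q)$ are nonnegative and defined in every outcome. Taking expectations therefore gives
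$$\mathbb E\,e_j(p,q)\le K\theta\Lambda_j+\sum_{\text{pieces}}\mathbb E\,e_i(p_a,p_{b-1})$$
for some $K\lesssim1$ that is independent of $j$. For $i=0$, the sum is absent and the lemma follows.

For $i\ge1$, we use induction and $\nu(i)=\nu(j)-1$. By (5) and (10), the distances $\operatorname{dist}_*(p_a,p_{b-1})$ sum to at most $|P|+\alpha m\le D+11\alpha\theta\Lambda_j$. Also, $m\Lambda_i\le D+8\alpha\theta\Lambda_j+\Lambda_j/2$. Hence
$$\begin{aligned}\frac{\mathbb E\,e_j(p,q)}{K\theta}&\le\Lambda_j+3(\nu(j)-1)(D+11\alpha\theta\Lambda_j)+3\big(D+8\alpha\theta\Lambda_j+\tfrac12\Lambda_j\big)\\&\le3\nu(j)D+\big(\tfrac52+33\alpha\beta\theta\big)\Lambda_j.\end{aligned}$$
For large $\kappa$, the last coefficient is at most 3. ◀

**Proof of Theorem 4.** We show that our random solution charges each OD pair an expected travel time of at most $(1+\varepsilon)\tau^*_{st}$. No pair is ever charged more than $\bar\tau_{st}$. For long pairs, the claim thus follows from (2) and $\Lambda_h\ge2n\alpha/\varepsilon$.

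Consider a pair of level $j$ and a shortest passenger path for it under $\pi^*$. By (G2) and (G3), the $\alpha$-neighborhood of this path lies in $B(o_s,3\Lambda_j)$.

Let $j=0$. If $o_s$ is 0-safe, the path lies in the core of $Q_0(o_s)$, and the charge is $\tau^*_{st}$. By (2) and (8), the expected excess is $\lesssim\theta\tau^*_{st}$.

Let $j\ge1$, so that $\Lambda_j<2\bar\tau_{st}\le4\alpha\tau^*_{st}$. If the path has just one drive, the excess is at most $\alpha\le\theta\Lambda_j$. Otherwise, let $p$ be the station where its first drive ends and $q$ the station where its last drive begins. Then $\operatorname{dist}_*(p,q)\le\Lambda_j+\alpha$. Two station arcs and the spans of these two drives give
$$\overline{\operatorname{dist}}(s,p)+\operatorname{dist}_*(p,q)+\overline{\operatorname{dist}}(q,t)\le\tau^*_{st}+4\alpha.$$
If $o_s$ is $j$-safe, then $Q_j(p)=Q_j(o_s)$, and the charge is at most $\tau^*_{st}+4\alpha+e_j(p,q)$. If not, it is at most $\Lambda_j$. By (8) and Lemma 16, the expected excess is $\lesssim\beta\theta\Lambda_j\lesssim\beta\theta\tau^*_{st}$.

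Since $\beta\theta\le\varepsilon/(2^k\alpha)^\kappa$, a large enough $\kappa$ makes each expected excess at most $\varepsilon\tau^*_{st}$. Some outcome therefore has value at most $(1+\varepsilon)\,\mathrm{OPT}$. Algorithm 9 minimizes over a set containing all outcomes, so Lemma 10 completes the proof. ◀

### 5.5 Mode Choice and Headways

▶ **Remark 17.** The proof bounds the expected charge of each OD pair separately, and it works for any feasible $\pi^*$. By Jensen's inequality, Theorem 4 extends to objectives $\sum\varphi_{st}(\tau^\pi_{st})$ with efficiently computable, nonnegative, nondecreasing concave functions $\varphi_{st}$ on $[0,\infty)$. An example is $d_{st}\min\{\tau^\pi_{st},b_{st}\}$, where $b_{st}$ is the travel time by car.

▶ **Corollary 18.** *Let $I$ be feasible, and let $A'\subseteq A_{\rm other}$ consist of activities whose stations are at distance at most $\alpha$. Suppose that $I$ becomes $(k,\alpha)$-geometric when $A'$ is deleted. Within the time bound of Theorem 4, one can find a timetable of total travel time at most $(1+\varepsilon)\,\mathrm{OPT}(I)$ that violates at most $\varepsilon|A'|$ activities, all of them in $A'$.*

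**Proof.** Assume $A'\ne\emptyset$ and let $W=\sum d_{st}\bar\tau_{st}$, so that $\mathrm{OPT}\le W\le2\alpha\,\mathrm{OPT}$. Run Algorithm 9 with accuracy $\varepsilon'=\varepsilon^2/(8\alpha)$, requiring local timetables to respect $A'$. In Step 1, add a penalty of $2W/(\varepsilon|A'|)$ for each activity of $A'$ that starts in $Q$ and does not have both ends in $Q^\circ$.

In the random solution built from an optimum of $I$, an activity is penalized only if its starting station is not 0-safe. By (8), this has probability at most $\varepsilon'$. The expected penalty is thus at most $\varepsilon\,\mathrm{OPT}/2$, and $F\le(1+\varepsilon)\,\mathrm{OPT}\le2W$. So at most $\varepsilon|A'|$ activities are penalized. We glue by applying Lemma 5 to the instance without $A'$, which keeps all unpenalized activities satisfied. ◀

## 6 Limits of Approximation

We use two results of Håstad [9]. First, there is a constant $\eta>0$ such that approximating the size of a maximum cut within a factor of $1+\eta$ is NP-hard. Second, consider sets $S_1,\dots,S_m\subseteq\{1,\dots,N\}$ of size four, and call a set *split* by a two-coloring if it receives both colors. For every $\eta>0$, it is NP-hard to distinguish whether some coloring splits all sets or every coloring splits at most $(7/8+\eta)m$ sets. We use the threshold $0.88m$.

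### 6.1 A Single Polytrope

For an integer vector $z$, the *polytrope* $R(z)$ consists of the real tensions $x$ with $\ell\le x\le u$ for which some real $\pi$ satisfies $x_a=\pi_j-\pi_i+Tz_a$ on all non-access activities $a=(i,j)$ [11].

▶ **Theorem 19.** *There is a constant $k_0$ such that the following holds for every even $T\ge6$. On $(k_0,5T)$-geometric instances whose stations form a square grid, it is NP-hard to approximate TimPass on a given nonempty polytrope within any factor less than $1+(T-4)/50$. Conversely, on every geometric instance, every point of a polytrope is a $2T$-approximation on that polytrope.*

**Proof.** The upper bound is the first inequality of (2), which also holds for real tensions. For the lower bound, take a set splitting instance and put $\mu=T/2-2$.

*The instance.* The stations are $\{1,\dots,3m\}\times\{0,\dots,N\}$ with the $\ell_1$-metric. Each row and each column carries a line. In addition, each element $e$ has a line along row $e$, with one detour for each $S_b\ni e$. The detour goes down column $3b-2$ to row 0, continues to $(3b,0)$, and returns up column $3b$. All lines run in both directions.

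Drives have bounds $[1,1]$, and dwelling activities have bounds $[\mu+1,\mu+2]$. Every other arrival-departure pair at a station is joined by a free transfer. Its lower bound is $\mu+1$ if it leads to the reverse direction of the same line at a terminus, and 1 otherwise. Set $\rho=0$.

For each $S_b$ there is one passenger. The source cell is joined to the forward departures of the four lines of $S_b$ at $(3b-2,0)$, and the target cell to their forward arrivals at $(3b,0)$. Access times are zero.

The grid satisfies (G1) with a constant $k_0$. For $\alpha=5T$, the row and column lines give (G2). Each station has at most 28 events, which gives (G3). The constraint components are the line directions, and they are flexible.

*The polytrope.* At stations with even coordinate sum, schedule all arrivals at time 0 and all departures at time $\mu+1$. At the other stations, shift these times by $T/2$. This *reference timetable* is feasible. Its tension $x^0$ is 1 on drives and $\mu+1$ on all dwelling and transfer activities. Let $R(z)$ be the polytrope containing $x^0$. Its points have the form $x_{ij}=x^0_{ij}+y_j-y_i$.

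The two directions of a line and its two terminal transfers form a directed cycle on which $x^0=\ell$. Hence $y$ is constant on each line, and we write $y_e$ for its value on the line of element $e$. Conversely, any values in $[0,\mu]$ for the lines give a point of $R(z)$, because transfers between different lines then stay in $[1,2\mu+1]\subseteq[1,T]$.

Put $\Delta_b=\max_{e\in S_b}y_e-\min_{e\in S_b}y_e$. The transfers at $(3b-1,0)$ enforce $\Delta_b\le\mu$. A path of passenger $b$ with first line $e$, last line $f$, and $r$ drives costs
$$r+(r-1)(\mu+1)+y_f-y_e.$$
We always have $r\ge2$, and $r=2$ is possible for all $e,f\in S_b$. The travel time is therefore $\mu+3-\Delta_b$.

*The gap.* A coloring that splits all sets gives values $y_e\in\{0,\mu\}$ with total travel time $3m$. Now suppose that every coloring splits at most $0.88m$ sets. Given a point of $R(z)$, color $e$ by the parity of $\lfloor y_e/\mu+U\rfloor$, where $U$ is uniform in $[0,1)$. This splits $S_b$ with probability at least $\Delta_b/\mu$. Hence $\sum_b\Delta_b\le0.88\mu m$, and the total travel time is at least $(3+0.12\mu)m$. The ratio between the two cases is $1+\mu/25=1+(T-4)/50$. ◀

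### 6.2 The Role of the Assumptions

We return to TimPass over all feasible timetables.

▶ **Theorem 20.** *Unless P = NP, the following hold.*

1. *There is no fully polynomial-time approximation scheme for $(k_0,30)$-geometric instances. Indeed, TimPass is strongly NP-hard on them.*
2. *There is no polynomial-time approximation scheme if (G4) is dropped, even for $k=k_0$ and $\alpha=30$.*
3. *There is no polynomial-time approximation scheme if (G1) is dropped, even for $T=2$, $\alpha=8$, and a planar station graph of treewidth two and maximum degree three.*

**Proof.** For the first two claims, use the instance of Theorem 19 with $T=6$. Each passenger needs at least 3 time units, and all need exactly 3 if the lines are shifted according to a coloring that splits all sets.

Conversely, suppose that all dwelling activities have tension 2. The forward direction of line $e$ is then a shift of the reference timetable by some $y_e\in\mathbb Z/6\mathbb Z$. Passenger $b$ needs only 3 units if and only if $y_f-y_e\equiv-1$ for some $e,f\in S_b$. In that case, the parities of the $y_e$ split $S_b$. Otherwise, the passenger needs at least 4 units.

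For claim 2, fix all dwelling times to 2. The optimum is then either $3m$ or at least $3.12m$.

For claim 1, keep the bounds $[2,3]$ and add one passenger per dwelling activity. This passenger has access only to the departure of the preceding drive and the arrival of the following drive. The travel time is at least 4, with equality exactly if the dwelling tension is 2. Thus all passengers attain their lower bounds simultaneously if and only if all sets can be split. All time bounds and demands are constants.

For claim 3, take a graph with vertices $1,\dots,N$ and edge set $E$, and put $g=N^2$. Create two paths of $N$ stations, the *sides*. For each vertex $v$, join a new station $m_v$ to the $v$-th station of each side by a *leg* of $g$ edges. The result is a subdivided ladder, and we let $\delta$ be its graph metric.

Each edge is served by two opposite drives with bounds $[2,2]$, whose departures are synchronized. Every arrival-departure pair at a station has a free transfer, and $\rho=0$. The lower bound is 2 for transfers at inner stations of a leg that continue straight away from $m_v$, and 1 for all others. Conditions (G2)–(G4) hold with $T=2$ and $\alpha=8$. For each $vw\in E$, one passenger travels from $m_v$ to $m_w$ and one travels back, with zero access times to all events there.

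A timetable assigns an arbitrary parity to each edge of the ladder. Let $a_v,b_v\in\{0,\dots,g-1\}$ count the parity changes along the two legs of $v$, and let $W=4g-2$. The first leg takes $W+a_v$ time units away from $m_v$ and $W-a_v$ towards it, and likewise for the second leg. Turning back inside a leg saves no time.

Travel along a side costs at most $4N$. A path that leaves by one side and arrives by the other traverses at least four legs, so it costs at least $4(W-g)\ge2W+g$. Up to an error of $4N$, the travel time from $m_v$ to $m_w$ is therefore
$$2W+\min\{a_v-a_w,\ b_v-b_w\}.$$
With $y_v=a_v-b_v$, these expressions for the two directions sum to $4W-|y_v-y_w|$. By convexity, the maximum of $\sum_{vw\in E}|y_v-y_w|$ is $2(g-1)C$, where $C$ is the size of a maximum cut. Thus
$$\mathrm{OPT}=4W|E|-2(g-1)C+O(N|E|).$$
Since $C\ge|E|/2$, a $(1+\varepsilon)$-approximation of OPT determines $C$ up to relative error $O(\varepsilon+1/N)$. ◀

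With fixed routes, the instances of claim 3 are solvable in polynomial time, because their event-activity networks without cells have bounded treewidth [10]. Their hardness is caused entirely by route choice.

## 7 Conclusion and Outlook

On geometric instances with fixed $k$ and $\alpha$, timetables and passenger routes can be optimized together to any fixed accuracy in polynomial time. It suffices to reroute each journey on doubly logarithmically many scales. On a single polytrope of the same instances, the trivial approximation ratio is optimal up to a constant factor, unless P = NP.

The constants in Theorem 4 are far too large for a direct implementation. Its decomposition may still be useful for heuristics, in which regions are optimized separately and exchange a few travel time promises. On the theoretical side, it remains to determine which systems of network-wide headways can be satisfied exactly within an approximation scheme. Any system that admits the gluing of Lemma 5 is already covered by our proof.
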